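# A Short Proof of the Risk Expansion Behind Asymptotically Constant-Risk Predictive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yano and Komaki (2014) expanded the Kullback–Leibler risk of a Bayesian predictive density, with remainder $\mathrm O(N^{-2})$, for priors containing a factor $f^{\sqrt N}$, where $N$ is the sample size. They used the expansion to construct priors with asymptotically smallest constant risk. We give a short proof of both results. The loss is expressed through two posterior moments, and each moment is found by one integration by parts. No point estimator is needed. We bound the remainder, uniformly on compact sets, under explicit smoothness, moment and identifiability conditions, for proper priors with bounded $f$. We also correct two index contractions in the printed expansion; the correction has no effect when the parameter is one-dimensional.

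## 1 Introduction

Let $\{p(x|\theta)\}$ and $\{q(y|\theta)\}$ be two models indexed by the same open set $\Theta\subset\mathbb R^d$. A sample $x^{(N)}=(x_1,\dots,x_N)$ is drawn independently from $p(x|\theta)$, and an independent target variable $y$ is drawn from $q(y|\theta)$. A predictive density $\hat q(y|x^{(N)})$ has the risk

$$
R(\theta,\hat q)=\mathrm E_\theta\big[D(q(\cdot|\theta),\hat q(\cdot|x^{(N)}))\big]=\mathrm E_\theta\Big[\log\frac{q(y|\theta)}{\hat q(y|x^{(N)})}\Big],
$$

where $D$ is the Kullback–Leibler divergence. The Bayesian predictive density $q_\pi$ is the posterior mean of $q(y|\theta)$ under the prior $\pi$. If $\pi$ is proper, then $q_\pi$ minimizes $\int R(\theta,\hat q)\pi(\theta)\,\mathrm d\theta$ over all $\hat q$ (Aitchison, 1975).

For a fixed prior, risk expansions were obtained by Komaki (1996), Hartigan (1998) and Aslan (2006) when the two models coincide, and by Komaki (2015) when they differ. In the latter case the leading term generally varies with $\theta$, and no fixed smooth prior can flatten it. Yano and Komaki (2014), hereafter YK, therefore multiply the Jeffreys prior by $f(\theta)^{\sqrt N}h(\theta)$. Their Theorem 3.1 expands the resulting risk, and their Theorem 3.2 gives equations for $f$ and $h$ that make it asymptotically constant. The expansion contains terms cubic in $\log f$, which do not appear in the fixed-prior formula of Komaki (2015).

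The derivation in YK is the only one we know. It expands, in turn, the posterior mode, three moments of the mode, the risk of the plug-in density, the Bayesian predictive density about the mode, and an optimal plug-in estimator. The remainders are treated formally.

We expand about the true parameter instead. The calculation then has two steps: integration by parts gives the first two posterior moments (Lemma A2), and Taylor's formula in one variable expresses the loss through them (Lemma A3). What remains is the mean of a cubic polynomial in sums of independent variables. The only other ingredient is a localization, Lemma A1, which supplies the error control that a formal derivation omits.

The tools are classical. Gusev (1975, 1976) expanded Bayes estimators and their moments about the true parameter. Woodroofe (1992) and Weng and Woodroofe (2000) derived posterior expansions by integration by parts, in the form of Stein's identity. The use of tests to discard distant parameters follows Schwartz (1965); see also van der Vaart (1998, Chapter 10). Our optimality argument is the constant-risk Bayes argument of Hodges and Lehmann (1950).

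Section 2 lists notations and assumptions. Section 3 states both theorems and deduces the second from the first. Section 4 treats the examples of YK. The expansion is proved in the Appendix.

## 2 Geometrical notations and regularity conditions

We keep the notations of YK, which follow Amari (1985). Repeated indices are summed, and $\partial_i=\partial/\partial\theta^i$. With $l=\log p(x|\theta)$, put

$$
g^X_{ij}=\mathrm E_\theta[\partial_il\,\partial_jl],\qquad T^X_{ijk}=\mathrm E_\theta[\partial_il\,\partial_jl\,\partial_kl],
$$

$$
\overset{\mathrm e}\Gamma{}^X_{ij,k}=\mathrm E_\theta[\partial_{ij}l\,\partial_kl],\qquad
\overset{\mathrm m}\Gamma{}^X_{ij,k}=\mathrm E_\theta\Big[\frac{\partial_{ij}p}{p}\,\partial_kl\Big]=\overset{\mathrm e}\Gamma{}^X_{ij,k}+T^X_{ijk}.
$$

The superscript $Y$ marks the same quantities for $q(y|\theta)$. The inverse matrices $g^{X,ij}$ and $g^{Y,ij}$ raise the last index of the connection coefficients of their respective models. Define

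$$
\tau=g^{X,ij}g^Y_{ij},\qquad \mathring g^{ij}=g^{X,ik}g^Y_{kl}g^{X,lj},\qquad T^X_i=T^X_{ijk}g^{X,jk},\qquad M^k_{ij}=\overset{\mathrm m}\Gamma{}^{Y,k}_{ij}-\overset{\mathrm m}\Gamma{}^{X,k}_{ij}.
$$

For a scalar function $u$, write $u_i=\partial_iu$, $u_{ij}=\partial_{ij}u$ and $\overset{\mathrm e}\nabla_iu_j=u_{ij}-\overset{\mathrm e}\Gamma{}^{X,k}_{ij}u_k$.

YK leave the regularity of the models implicit. We use the following conditions.

**(R1)** The densities are positive and smooth in $\theta$, and $g^X$, $g^Y$ are smooth and positive-definite. The integrals $\int p$, $\int q$ and those defining $g^X$ may be differentiated under the integral sign. Every point has a neighborhood $U$ on which the $\theta$-derivatives of orders $1$ to $5$ of $\log p$ and $\log q$ are bounded in absolute value by functions $A^X(x)\ge1$ and $A^Y(y)\ge1$. Each moment of $A^X$ and $A^Y$ is bounded over $\theta\in U$.

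**(R2)** For every $\theta_0$ and every neighborhood $U$ of $\theta_0$, some bounded function $\phi$ of finitely many observations satisfies $\mathrm E_{\theta_0}\phi<\inf_{\theta\notin U}\mathrm E_\theta\phi$.

Condition (R2) is the usual testing form of identifiability. It holds whenever there is a uniformly consistent estimator.

## 3 Risk expansion and asymptotically constant-risk priors

The two conditions of YK on the prior are as follows.

**(C1)** $\pi(\theta;N)\propto|g^X(\theta)|^{1/2}\exp\{\sqrt N\,u(\theta)+v(\theta)\}$, where $u=\log f$ and $v=\log h$ are smooth and do not depend on $N$.

**(C2)** The functions $f$ and $\tau$ have the same unique maximum point $\theta_{\max}$.

For the expansion, the only global property of the prior that we use is:

**(R3)** The function $f$ is bounded, and $\pi(\cdot\,;N)$ is proper for some $N$, hence for all larger $N$.

Every proper prior satisfying (C1) and (C2) satisfies (R3). Remark A1 gives a weaker condition that admits improper priors.

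**Theorem 3.1.** *Assume (R1)–(R3) and (C1). Uniformly for $\theta$ in compact subsets of $\Theta$,*

$$
R(\theta,q_\pi)=\frac{\tau+\mathring g^{ij}u_iu_j}{2N}+\frac{S+\mathring g^{ij}u_iv_j}{N\sqrt N}+\mathrm O(N^{-2}),\tag{1}
$$

*where $b^i=g^{X,ij}u_j$ and*

$$
\begin{aligned}
S={}&\mathring g^{ij}\overset{\mathrm e}\nabla_iu_j+\mathring g^{ij}(\overset{\mathrm e}\nabla_iu_k)u_jb^k+\tfrac12\mathring g^{ij}T^X_iu_j-T^Y_{ijk}g^{X,ij}b^k-\tfrac13T^Y_{ijk}b^ib^jb^k\\
&+\tfrac12g^Y_{kl}M^l_{ij}b^ib^jb^k+g^Y_{kl}M^l_{ij}\big(g^{X,ij}b^k+g^{X,ik}b^j\big).
\end{aligned}\tag{2}
$$

See the Appendix for the proof.

**Remark 3.1.** Expansion (1) agrees with that of YK, except that in place of the last term of (2) they print

$$
\tfrac12g^Y_{kl}M^l_{ij}g^{X,ij}b^k+\tfrac12\tau\,g^{X,ij}M^k_{ij}u_k+\mathring g^{ij}M^k_{ij}u_k .
$$

The two versions coincide if $d=1$ or $M=0$. In general the last two contractions above have misplaced indices; equations (14), (18) and (27) of YK themselves lead to (2).

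The printed version cannot hold in general. Take two independent copies of a one-dimensional problem, with the product prior. The risk at $(\theta,\theta)$ is exactly twice the one-dimensional risk at $\theta$. Every printed term doubles, except $\frac12\tau g^{X,ij}M^k_{ij}u_k$, which quadruples. This term is nonzero, for instance, in the second model of Section 4 with $f=\theta(1-\theta)$, $h=1$ and $\theta=1/4$. The same correction carries over to equation (4) below.

**Theorem 3.2.** *Assume (R1)–(R3), (C1) and (C2). Put $\kappa=\mathring g^{ij}(\theta_{\max})u_{ij}(\theta_{\max})$, and suppose that $u$ and $v$ solve*

$$
\mathring g^{ij}u_iu_j=\tau(\theta_{\max})-\tau,\tag{3}
$$

$$
\mathring g^{ij}u_iv_j=\kappa-S.\tag{4}
$$

*Then, uniformly on compact sets,*

$$
R(\theta,q_\pi)=r_N+\mathrm O(N^{-2}),\qquad r_N:=\frac{\tau(\theta_{\max})}{2N}+\frac{\kappa}{N\sqrt N}.\tag{5}
$$

*Moreover, for every neighborhood $V$ of $\theta_{\max}$,*

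$$
\inf_{\hat q}\sup_{\theta\in V}R(\theta,\hat q)\ge r_N-\mathrm O(N^{-2}),\tag{6}
$$

*where $\hat q$ ranges over all predictive densities. In particular, $r_N$ is the smallest asymptotically constant risk, up to $\mathrm O(N^{-2})$, among priors satisfying (C1) and (R3).*

*Proof.* Substituting (3) and (4) into (1) gives (5).

For (6), we may take $V$ to be an open ball centered at $\theta_{\max}$ with closure in $\Theta$. Let $V'$ be the concentric closed ball of half the radius, and let $\pi_V$ be $\pi$ conditioned on $V$. Theorem 3.1, with $V$ as the parameter space, gives $R(\theta,q_{\pi_V})=r_N+\mathrm O(N^{-2})$ uniformly on $V'$.

By (C2), there is $c>0$ such that $u\le u(\theta_{\max})-2c$ on $V\setminus V'$, whereas $u\ge u(\theta_{\max})-c$ near $\theta_{\max}$. Thus $\pi_V(V')=1-\mathrm O(e^{-c\sqrt N})$. Since $q_{\pi_V}$ is a Bayes solution and risks are nonnegative,

$$
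\sup_{\theta\in V}R(\theta,\hat q)\ge\int R(\theta,q_{\pi_V})\,\mathrm d\pi_V\ge\pi_V(V')\{r_N-\mathrm O(N^{-2})\}.
$$

This proves (6). The last assertion follows because the expansion for any competing prior is uniform on the closure of $V$. □

## 4 Application to two binomial prediction problems

In both examples of YK the data are Bernoulli with success probability $\theta\in(0,1)$. Condition (R1) is immediate for the two targets below, and (R2) holds with $\phi=(x_1-\theta_0)(x_2-\theta_0)$.

First let $y$ be normal with mean $\theta$ and variance $1$. Then $\tau=\theta(1-\theta)$, $\mathring g^{\theta\theta}=\tau^2$ and $M=T^Y=0$. The choice $f=\tau^{1/2}$ solves (3), with $b=\frac12-\theta$, $S=-\tau$ and $\kappa=-\frac14$. Equation (4) is solved by $h=\tau^{-1/2}$. The prior is $\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$, and

$$
r_N=\frac1{8N}-\frac1{4N\sqrt N}.
$$

Up to $\mathrm O(N^{-2})$, this is half of the exact minimax mean squared error $1/\{4(1+\sqrt N)^2\}$ (Hodges and Lehmann, 1950).

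Next let $y$ be Bernoulli with success probability $\mu=\theta^2/\{\theta^2+(1-\theta)^2\}$, as in the logistic regression example of YK. Then $M=\mu''/\mu'$ and $\tau=4(1-w)/(1+w)^2$, where $w=(1-2\theta)^2$. Equation (3) and (C2) determine a smooth $u'$, whose only zero is a simple zero at $1/2$, and $\kappa=-4\sqrt3$. Since $S(1/2)=\kappa$, equation (4) determines a smooth $v'$. Condition (R3) holds on every parameter interval $(\alpha,1-\alpha)$ with $0<\alpha<1/2$. Thus the value $2/N-4\sqrt3/(N\sqrt N)$ found by YK is also a lower bound, in the sense of (6), for arbitrary predictive densities.

## 5 Discussion

The $N^{-3/2}$ term of the risk depends on the posterior only through its first two moments, and the second moment is needed only to leading order. This is why two integrations by parts suffice.

Our remainder bounds hold on compact sets and say nothing about the boundary of $\Theta$. As in YK, the existence of smooth solutions of (3) and (4) is a hypothesis of Theorem 3.2.

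## Appendix

This appendix proves Theorem 3.1. After choosing coordinates, we localize the posterior (Lemma A1), compute its moments (Lemma A2), expand the loss (Lemma A3), and take the expectation.

Fix the true parameter $\theta$. Probabilities and expectations refer to it unless indicated otherwise. Throughout, $N$ is large, $\varepsilon=N^{-1/2}$, and $c,C$ are positive constants that may change from line to line.

Both sides of (1) are invariant under reparametrization, so we may assume that

$$
\theta=0,\qquad g^X_{ij}(0)=\delta_{ij},\qquad \overset{\mathrm e}\Gamma{}^X_{ij,k}(0)=0.
$$

To arrange this, apply an affine map and then $t^k\mapsto t^k+\frac12\overset{\mathrm e}\Gamma{}^{X,k}_{ij}(0)t^it^j$, with the quadratic term cut off smoothly outside a small ball. Coefficients without an argument are evaluated at $0$, and vector indices are written as subscripts. Differentiating $\int p=1$ three times, and the definition of $g^X$ once, gives

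$$
\mathrm E[\partial_{ijk}l]=-T^X_{ijk}=-\overset{\mathrm m}\Gamma{}^X_{ij,k},\qquad \partial_i\log|g^X|^{1/2}=\tfrac12T^X_i.\tag{7}
$$

Let $Z_i$, $W_{ij}$, $W_{ijk}$ and $W_0$ be the normalized sums $\varepsilon\sum_n\{\psi(x_n)-\mathrm E\psi\}$ for $\psi=\partial_il$, $\partial_{ij}l$, $\partial_{ijk}l$ and $A^X$, respectively. Put $\xi=Z+b$. Let $K$ be $1+|\xi|$ plus the sum of the absolute values of all the $W$'s. Expanding even powers of these sums shows that each moment of $K$ is bounded in $N$.

Write the parameter as $t=\varepsilon z$. The posterior density of $z$ is proportional to $e^{\Phi(z)}$, where

$$
\Phi(z)=\log\frac{p(x^{(N)}|\varepsilon z)\,\pi(\varepsilon z;N)}{p(x^{(N)}|0)\,\pi(0;N)}.
$$

For a small fixed $\eta>0$ and $|\varepsilon z|\le\eta$, Taylor's formula and (7) give

$$
\begin{aligned}
\partial_i\Phi(z)&=\xi_i-z_i+\varepsilon a_i(z)+\mathrm O\big(\varepsilon^2K(1+|z|)^3\big),\\
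a_i(z)&:=(W_{ij}+u_{ij})z_j-\tfrac12\overset{\mathrm m}\Gamma{}^X_{jk,i}z_jz_k+\tfrac12T^X_i+v_i .
\end{aligned}\tag{8}
$$

Likewise, $\partial_{ij}\Phi(z)=-\delta_{ij}+\mathrm O(\eta+\varepsilon K)$. We choose $\eta$ so small that $\Phi$ is concave on $\{|\varepsilon z|\le\eta\}$ whenever $\varepsilon K\le\eta$.

Put $\rho=N^{1/10}$ and $B=\{|z|\le\rho\}$. Let $\nu$ be the posterior density conditioned on $B$, let $\langle\cdot\rangle$ denote the mean under $\nu$, and put $q_B(y)=\langle q(y|\varepsilon z)\rangle$. Call an event *negligible* if its probability is $\mathrm O(N^{-k})$ for every $k$. By the Cauchy–Schwarz inequality, a negligible event contributes $\mathrm O(N^{-2})$ to the expectation of any variable whose second moment grows at most polynomially in $N$.

**Lemma A1.** *There is an event $G$, determined by the data and with negligible complement, such that*

*(a) on $G$, we have $|\xi|\le\rho/4$ and $\nu(z)\le Ce^{-|z-\xi|^2/2}$;*

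*(b) $R(0,q_\pi)=\mathrm E[1_G\,D(q(\cdot|0),q_B)]+\mathrm O(N^{-2})$.*

*Proof.* Take $\phi$ from (R2) for $U=\{|t|<\eta\}$, and average it over disjoint blocks of the sample. Let $F$ be the event that this average is below the midpoint of $\mathrm E_0\phi$ and $\inf_{|t|\ge\eta}\mathrm E_t\phi$. An average of $k$ independent copies of a bounded variable deviates from its mean by a fixed amount with probability exponentially small in $k$ (Hoeffding, 1963). Hence $\mathrm P_0(F^c)\le e^{-cN}$ and $\sup_{|t|\ge\eta}\mathrm P_t(F)\le e^{-cN}$. Put $G=F\cap\{K\le\rho/4\}$. Its complement is negligible by Markov's inequality.

(a) On $G$, integrating (8) from $0$ gives

$$
\Phi(z)=\xi\cdot z-\tfrac12|z|^2+\mathrm O(\varepsilon\rho^4)\quad(z\in B),\qquad \varepsilon\rho^4=N^{-1/10}.\tag{9}
$$

Since $B$ contains the unit ball about $\xi$, we have $I:=\int_Be^\Phi\,\mathrm dz\ge ce^{|\xi|^2/2}\ge c$. Dividing $e^\Phi$ by $I$ proves (a).

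(b) We first bound $J:=\int_{B^c}e^\Phi\,\mathrm dz$. On $G$, (9) gives $\Phi\le1-\rho^2/4$ on $\partial B$. By concavity and $\Phi(0)=0$, the same bound holds for $\rho\le|z|\le\eta/\varepsilon$. Next, (C1) and (R3) give $1/\pi(0;N)\le e^{C\sqrt N}$ for the normalized prior. So for any data event $H$ and any $\Omega\subset\Theta$, Fubini's theorem yields

$$
\mathrm E\Big[1_H\int_{\varepsilon z\in\Omega}e^\Phi\,\mathrm dz\Big]=\frac{N^{d/2}}{\pi(0;N)}\int_\Omega\mathrm P_t(H)\,\pi(t;N)\,\mathrm dt\le e^{C\sqrt N}\sup_{t\in\Omega}\mathrm P_t(H).\tag{10}
$$

It follows that

$$
\mathrm E J\le e^{C\sqrt N},\qquad \mathrm E[1_GJ]\le CN^{d/2}e^{-\rho^2/4}+e^{C\sqrt N-cN}\le Ce^{-\rho^2/5}.\tag{11}
$$

Let $I'$ and $J'$ be the integrals $I$ and $J$ with the extra factor $q(y|\varepsilon z)/q(y|0)$. This factor has mean $1$ in $y$, and on $B$ it lies between $e^{-A^Y}$ and $e^{A^Y}$. Thus $\mathrm E[J'|x^{(N)}]=J$, and

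$$
\Big|\log\frac{q_\pi}{q_B}\Big|=\Big|\log\Big(1+\frac{J'}{I'}\Big)-\log\Big(1+\frac JI\Big)\Big|\le\Delta:=\log\Big(1+e^{A^Y}\frac{J+J'}I\Big).
$$

On $G\cap\{A^Y\le\rho\}$ we have $\Delta\le Ce^\rho(J+J')$, so this event contributes at most $Ce^{\rho-\rho^2/5}$ to $\mathrm E\Delta$. Its complement is negligible, and everywhere

$$
\Delta\le A^Y+|\log I|+\log(1+J+J').
$$

Here $|\log I|\le CK\rho^2$ by (8). By (11) and Markov's inequality, the last term exceeds $C\sqrt N+s$ with probability at most $e^{-s}$. Hence $\mathrm E\Delta^2=\mathrm O(N)$, and so $\mathrm E\Delta=\mathrm O(N^{-2})$. Finally, $0\le D(q(\cdot|0),q_B)\le\mathrm EA^Y$, so inserting $1_G$ costs only $\mathrm O(N^{-2})$. □

Write $m_i=\langle z_i\rangle$ and $m_{ij}=\langle z_iz_j\rangle$. Let $\mathrm O_K(\varepsilon^k)$ denote a quantity bounded in absolute value by $CK^C\varepsilon^k$. By Lemma A1(a), each moment $\langle|z|^k\rangle$ is $\mathrm O_K(1)$ on $G$.

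**Lemma A2.** *On $G$,*

$$
\begin{aligned}
m_{ij}&=\delta_{ij}+\xi_i\xi_j+\mathrm O_K(\varepsilon),\\
m_i&=\xi_i+\varepsilon\Big\{(W_{ij}+u_{ij})\xi_j-\tfrac12\overset{\mathrm m}\Gamma{}^X_{jk,i}(\delta_{jk}+\xi_j\xi_k)+\tfrac12T^X_i+v_i\Big\}+\mathrm O_K(\varepsilon^2).
\end{aligned}
$$

*Proof.* By Lemma A1(a), $\nu\le Ce^{-\rho^2/4}$ on $\partial B$. Integrating $\partial_i\nu$ and $\partial_i(z_j\nu)$ over $B$ therefore gives

$$
\langle\partial_i\Phi\rangle=\mathrm O(\varepsilon^2),\qquad \delta_{ij}+\langle z_j\partial_i\Phi\rangle=\mathrm O(\varepsilon^2).
$$

By (8), these identities imply

$$
m_i=\xi_i+\varepsilon\langle a_i\rangle+\mathrm O_K(\varepsilon^2),\qquad m_{ij}=\delta_{ij}+\xi_im_j+\mathrm O_K(\varepsilon).
$$

The first gives $m_i=\xi_i+\mathrm O_K(\varepsilon)$, and the second then gives the formula for $m_{ij}$. Substituting both into $\langle a_i\rangle$ gives the formula for $m_i$. □

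**Lemma A3.** *On $G$,*

$$
N\,D(q(\cdot|0),q_B)=\tfrac12g^Y_{ij}m_im_j+\varepsilon\Big\{\tfrac12\overset{\mathrm m}\Gamma{}^Y_{ij,k}m_{ij}m_k-\tfrac13T^Y_{ijk}m_im_jm_k\Big\}+\mathrm O_K(\varepsilon^2).
$$

*Proof.* Keep $\nu$ fixed. For $0\le s\le\varepsilon$, put $Q(s)=\langle q(y|sz)\rangle$ and $Q_k(s)=Q^{(k)}(s)/Q(s)$. By (R1), $|\partial_s^kq(y|sz)|\le C(A^Y|z|)^kq(y|sz)$ for $k\le5$. Hence

$$
|Q_k(0)|\le C(A^Y)^k\langle|z|^k\rangle,\qquad |Q_k(s)|\le C(A^Y\rho)^k.
$$

The $k$-th derivative of $\log Q$ is a linear combination of products $Q_{k_1}\cdots Q_{k_r}$ with $k_1+\dots+k_r=k$. So the fourth derivative at $0$ is $(A^Y)^4\,\mathrm O_K(1)$, and the fifth is bounded by $C(A^Y\rho)^5$ on $[0,\varepsilon]$. Since $(\varepsilon\rho)^5=\varepsilon^4$, Taylor's formula gives, with $Q_k=Q_k(0)$,

$$
\log\frac{q_B(y)}{q(y|0)}=\varepsilon Q_1+\frac{\varepsilon^2}2(Q_2-Q_1^2)+\frac{\varepsilon^3}6(Q_3-3Q_1Q_2+2Q_1^3)+(A^Y)^5\,\mathrm O_K(\varepsilon^4).
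$$

Take the mean over $y$ and multiply by $-N$. The means of $Q_1,Q_2,Q_3$ vanish because $\int q=1$. Those of $Q_1^2$, $Q_1Q_2$ and $Q_1^3$ are, by definition, $g^Y_{ij}m_im_j$, $\overset{\mathrm m}\Gamma{}^Y_{ij,k}m_{ij}m_k$ and $T^Y_{ijk}m_im_jm_k$. □

*Proof of Theorem 3.1.* Insert Lemma A2 into Lemma A3. The two m-connections combine into $M$, and on $G$ we obtain

$$
N\,D(q(\cdot|0),q_B)=\tfrac12g^Y_{kl}\xi_k\xi_l+\varepsilon P+\mathrm O_K(\varepsilon^2),
$$

where

$$
P=g^Y_{kl}\xi_k\Big\{(W_{lj}+u_{lj})\xi_j+\tfrac12T^X_l+v_l+\tfrac12M^l_{ij}(\delta_{ij}+\xi_i\xi_j)\Big\}-\tfrac13T^Y_{ijk}\xi_i\xi_j\xi_k .
$$

The moments of $K$ are bounded and $G^c$ is negligible. Lemma A1(b) therefore gives

$$
N\,R(0,q_\pi)=\tfrac12g^Y_{kl}\mathrm E[\xi_k\xi_l]+\varepsilon\,\mathrm EP+\mathrm O(\varepsilon^2).\tag{12}
$$

The sums $Z_i$ and $W_{ij}$ are centered, with $\mathrm E[Z_iZ_j]=\delta_{ij}$ and $\mathrm E[W_{ij}Z_k]=\overset{\mathrm e}\Gamma{}^X_{ij,k}=0$. By independence, a product of three of them has mean $\mathrm O(N\varepsilon^3)=\mathrm O(\varepsilon)$. As $\xi=Z+b$, we get

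$$
\mathrm E\xi_i=b_i,\qquad \mathrm E[\xi_i\xi_j]=\delta_{ij}+b_ib_j,\qquad \mathrm E[W_{lj}\xi_j\xi_k]=\mathrm O(\varepsilon),
$$

$$
\mathrm E[\xi_i\xi_j\xi_k]=b_ib_jb_k+\delta_{ij}b_k+\delta_{ik}b_j+\delta_{jk}b_i+\mathrm O(\varepsilon).
$$

In our coordinates $\mathring g^{ij}=g^Y_{ij}$, $b_i=u_i$ and $\overset{\mathrm e}\nabla_iu_j=u_{ij}$. So the first term on the right of (12) is $\frac12(\tau+\mathring g^{ij}u_iu_j)$, and

$$
\begin{aligned}
\mathrm EP={}&g^Y_{kl}u_{lj}(\delta_{jk}+b_jb_k)+g^Y_{kl}b_k\big(\tfrac12T^X_l+v_l\big)+g^Y_{kl}M^l_{ij}\big(\tfrac12b_ib_jb_k+\delta_{ij}b_k+\delta_{ik}b_j\big)\\
&-T^Y_{ijk}\big(\delta_{ij}b_k+\tfrac13b_ib_jb_k\big)+\mathrm O(\varepsilon)\\
={}&S+\mathring g^{ij}u_iv_j+\mathrm O(\varepsilon).
\end{aligned}
$$

This is (1).

For uniformity, let $\theta$ vary in a small neighborhood of a point $\theta_0$. By (R1), the radius $\eta$, the bounds on the coordinate changes, and the bounds on the moments of $K$ and $A^Y$ can be chosen independently of $\theta$. After shrinking the neighborhood, the sets $\{|t|<\eta\}$ contain a common neighborhood of $\theta_0$. One statistic $\phi$ then serves for all these $\theta$, since $\mathrm E_\theta\phi$ is continuous in $\theta$ by Scheffé's lemma. Thus all constants are locally uniform, and hence uniform on compact sets. □

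**Remark A1.** Condition (R3) was used only in (10). It can be replaced by the following condition, which admits improper priors. For some $n_0\ge0$, put

$$
L_N=\int\frac{\pi(t;N)}{\pi(\theta;N)}\prod_{n\le n_0}\frac{p(x_n|t)}{p(x_n|\theta)}\,\mathrm dt,
$$

and assume that each moment of $N^{-1/2}\log(1+L_N)$ is bounded for large $N$, locally uniformly in $\theta$. In Lemma A1, build $F$ from $x_{n_0+1},\dots,x_N$, and add the requirement $\log(1+L_N)\le N^{3/4}$ to $G$. Then apply (10) and the subsequent Markov inequality conditionally on $x_1,\dots,x_{n_0}$. The factor $L_N$ takes the place of $1/\pi(0;N)$, and the bounds on $\mathrm E[1_GJ]$ and $\mathrm E\Delta^2$ are unchanged.
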